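\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}

\title{A short proof of Savelov's theorem on the limit joint distribution of statistics of randomness tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Savelov's theorem on the limit joint law of summing, long-block, short-block, and quadratic statistics, which include many statistics of NIST STS and TestU01. All four types are expressed through the partial sums of one sequence of random vectors. Sums over blocks then telescope, and one inequality accounts for every boundary effect. The boundedness assumption of the original theorem is relaxed to a bound on first moments, so the same argument covers unbounded functions under the null hypothesis.
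\end{abstract}

\noindent\textbf{Keywords:} joint distribution of statistics, randomness tests, NIST STS, TestU01, partial sums

\section{Introduction}

A battery of tests such as NIST STS \cite{Nist} or TestU01 \cite{TestU01} can compute many statistics from one output sequence of a random number generator. To control the error probability of the whole battery, one needs their joint law. For particular NIST tests, limit joint laws were obtained, for example, in \cite{Iwasaki, Sav21}. In \cite{Sav24, Sav25} Savelov singled out four general classes of statistics and studied them for samples from a finite alphabet. In \cite{Sav} he removed the restriction on the alphabet. The main result there, Theorem~2, approximates each statistic by a linear or quadratic form in certain block sums, and so turns a limit law for these sums into a limit joint law for the statistics.

The only proof of that theorem known to us is the one in \cite[Subsections 5.1 and 5.3]{Sav}. It begins with a single triple of statistics and treats the types separately. For each type the block sums are expanded into multiple sums, which are re-indexed several times, with boundary terms discarded along the way. The result is then carried over to several triples. Finally, both stages are re-examined in order to admit unbounded functions under the null hypothesis.

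We prove the full theorem without these computations (Theorem~\ref{th}). The device is to pad the short-block summands with zeros, so that every type has exactly one summand per position in the sample. The block sums, and the sums from which the statistics are built, are then increments of the same partial sum process, and it remains only to compare endpoints. The argument uses first moments alone. Hence Theorems 1 and 2 of \cite{Sav} are special cases, and the result for the null hypothesis (Corollary~\ref{cor}) needs no second pass through the proof.

The statement is Savelov's. So is the plan of approximating the statistics and then applying a continuous mapping, as well as the crude bound used for the normalizing factor of a summing statistic. Writing statistics as functionals of partial sums is a classical idea, familiar from Donsker's invariance principle \cite{Bill}, although no functional limit theorem is used here. The Berry--Esseen bound and the independence criterion of \cite{Sav} are separate results, which we do not consider.

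\section{Basic Definitions}

We keep the setting of \cite{Sav}. The sample $\varepsilon_1,\ldots,\varepsilon_n$ takes values in a measurable space $\mathfrak X$. Under the hypothesis $H_0$ its elements are independent with a given common law. An alternative $H_1$ assigns an arbitrary joint law to the sample for each $n$; the choice $H_1=H_0$ is allowed. Expectations without a subscript and all stochastic limits refer to $H_1$. Limits are taken as $n\to\infty$.

For a measurable function $f$ on $\mathfrak X^m$ we abbreviate
$$f\at{t}=f(\varepsilon_t,\ldots,\varepsilon_{t+m-1}).$$
The following parameters do not depend on $n$: positive integers $m_{sum}$, $m_{lb}$, $N_{lb}$, $L_{sb}$, $K_{sb}$; real measurable functions $f_{sum}$, $f_{lb}$, $f_{sb}$ of $m_{sum}$, $m_{lb}$, $L_{sb}$ arguments respectively; and a measurable partition $\alpha_{sb}(0),\ldots,\alpha_{sb}(K_{sb})$ of the range of $f_{sb}$. For $\bullet\in\{sum,lb\}$ put
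\begin{gather*}
E_\bullet=\E_{H_0}f_\bullet\at1,\qquad
\sigma_\bullet^2=\operatorname{var}_{H_0}f_\bullet\at1+2\sum_{t=2}^{m_\bullet}\operatorname{cov}_{H_0}\big(f_\bullet\at1,f_\bullet\at t\big),\\
E_{sb}(j)=\mathbf P_{H_0}\big(f_{sb}\at1\in\alpha_{sb}(j)\big),\qquad
L_{lb}=\lfloor n/N_{lb}\rfloor,\qquad N_{sb}=\lfloor n/L_{sb}\rfloor .
\end{gather*}
For the statistics to make sense, we assume throughout that $f_{sum}\at1$ and $f_{lb}\at1$ have finite variances under $H_0$, and that $\sigma_{sum}$, $\sigma_{lb}$ and all $E_{sb}(j)$ are positive. Let $w(j)$ count the indices $i\in\{0,\ldots,N_{sb}-1\}$ for which $f_{sb}\at{L_{sb}i+1}\in\alpha_{sb}(j)$.

\begin{definition}\label{def1}
The \textbf{summing}, \textbf{long-block}, and \textbf{short-block} statistics are
\begin{gather*}
T_{sum}=\frac{1}{\sqrt{n-m_{sum}+1}}\sum_{t=1}^{n-m_{sum}+1}\frac{f_{sum}\at t-E_{sum}}{\sigma_{sum}},\\
T_{lb}=\frac1{L_{lb}}\sum_{k=1}^{N_{lb}}\Bigg(\sum_{t=L_{lb}(k-1)+1}^{L_{lb}k-m_{lb}+1}\frac{f_{lb}\at t-E_{lb}}{\sigma_{lb}}\Bigg)^2,\qquad
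T_{sb}=\sum_{j=0}^{K_{sb}}\frac{(w(j)-N_{sb}E_{sb}(j))^2}{N_{sb}E_{sb}(j)}.
\end{gather*}
\end{definition}

Take $Q\ge1$ such triples, each with its own parameters. A superscript $[q]$ marks the objects attached to the $q$-th triple.

\begin{definition}
Given $J\ge0$ and fixed real coefficients $d_{quad}^{[r]}(i,q)$, the \textbf{quadratic} statistics are
$$T_{quad}^{[r]}=\sum_{i=1}^{\tau_{quad}^{[r]}}\Bigg(\sum_{q=1}^Q d_{quad}^{[r]}(i,q)\,T_{sum}^{[q]}\Bigg)^2,\qquad 1\le r\le J.$$
\end{definition}

The object of study is the vector
$$T=\Big(T_{sum}^{[1]},T_{lb}^{[1]},T_{sb}^{[1]},\ldots,T_{sum}^{[Q]},T_{lb}^{[Q]},T_{sb}^{[Q]},T_{quad}^{[1]},\ldots,T_{quad}^{[J]}\Big).$$

\section{Examples of statistics of the four types}

In NIST STS, the ``Monobit Test'' uses a summing statistic, the ``Frequency Test within a Block'' a long-block one, and the ``Binary Matrix Rank Test'' a short-block one. Pearson's statistic can be written as a quadratic one. For these and further examples, including some from TestU01, see \cite[Section 3]{Sav}. We add one with an unbounded function.

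\begin{example}\label{ex}
Let $\mathfrak X=(0,1)$, let $H_0$ prescribe the uniform law, and take $f_{sum}(\theta)=-\ln\theta$. Then $E_{sum}=\sigma_{sum}=1$ and $T_{sum}=n^{-1/2}\sum_{t=1}^n(-\ln\varepsilon_t-1)$. If under $H_1$ every $\varepsilon_t$ has a density bounded by a constant $C$, then $\E|f_{sum}\at t-E_{sum}|\le C$, whatever the dependence within the sample.
\end{example}

\section{Main results}

Fix positive integers $N,s,h$ such that
\begin{equation}\label{Nsh}
N_{lb}^{[q]}\mid N,\qquad L_{sb}^{[q]}\mid h,\qquad s\ge h+\max\big(m_{sum}^{[q]},m_{lb}^{[q]}\big)-1,\qquad 1\le q\le Q,
\end{equation}
and put $L=\lfloor n/N\rfloor$. The next construction is made for each triple; we omit $[q]$. For $1\le t\le n$ let $\xi_t\in\mathbb R^{K_{sb}+3}$ have the coordinates
$$
\xi_t(j)=\begin{cases}
I_{L_{sb}\mid(t-1)}\cdot\big(I_{f_{sb}\at t\in\alpha_{sb}(j)}-E_{sb}(j)\big)\big/\sqrt{E_{sb}(j)},&0\le j\le K_{sb},\\[2pt]
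(f_{lb}\at t-E_{lb})/\sigma_{lb},&j=K_{sb}+1,\\[2pt]
(f_{sum}\at t-E_{sum})/\sigma_{sum},&j=K_{sb}+2,
\end{cases}
$$
where $I$ denotes an indicator. By convention, a coordinate is zero if its formula involves some $\varepsilon_i$ with $i>n$. Put $V_i=\xi_{hi+1}+\ldots+\xi_{hi+h}$ and define the block sums
\begin{gather}
\X_k=\frac1{\sqrt n}\sum_{\frac{L(k-1)}h\le i\le\frac{Lk-s}h}V_i,\qquad 1\le k\le N,\label{X}\\
\Y_k=\sum_{(k-1)N/N_{lb}<i\le kN/N_{lb}}\X_i,\qquad 1\le k\le N_{lb}.\label{Y}
\end{gather}
These are exactly the block sums of \cite{Sav}. Indeed, $hi+s\le n$ in \eqref{X}, so by \eqref{Nsh} the convention does not affect $V_i$. Thus $V_i$ collects the $h/L_{sb}$ short-block indicators, the $h$ values of $f_{lb}$ and the $h$ values of $f_{sum}$ that start at the positions $hi+1,\ldots,hi+h$, each centered and scaled. This is the vector written there as $Z_{i+1}-\E_{H_0}Z_1$.

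Let $\X$ and $\Y$ be the arrays of all $\X_k^{[q]}$ and of all $\Y_k^{[q]}$. By \eqref{Y}, $\Y=A\X$ for a linear map $A$ that does not depend on $n$. For an array $y$ of the same shape as $\Y$ put
\begin{align*}
F_{sum}^{[q]}(y)&=\sum_{k=1}^{N_{lb}^{[q]}}y_k^{[q]}\big(K_{sb}^{[q]}+2\big),&
F_{lb}^{[q]}(y)&=N_{lb}^{[q]}\sum_{k=1}^{N_{lb}^{[q]}}\Big(y_k^{[q]}\big(K_{sb}^{[q]}+1\big)\Big)^2,\\
F_{sb}^{[q]}(y)&=L_{sb}^{[q]}\sum_{j=0}^{K_{sb}^{[q]}}\Bigg(\sum_{k=1}^{N_{lb}^{[q]}}y_k^{[q]}(j)\Bigg)^2,&
F_{quad}^{[r]}(y)&=\sum_{i=1}^{\tau_{quad}^{[r]}}\Bigg(\sum_{q=1}^Qd_{quad}^{[r]}(i,q)F_{sum}^{[q]}(y)\Bigg)^2,
\end{align*}
and let $F(y)$ list these forms in the order of the components of $T$. With $|\cdot|$ denoting the Euclidean norm, our moment condition is
\begin{equation}\label{M}
M=\sup_{n}\ \max_{1\le q\le Q}\ \max_{1\le t\le n}\E\big|\xi_t^{[q]}\big|<\infty .
\end{equation}

\begin{theorem}\label{th}
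Assume \eqref{Nsh} and \eqref{M}. Then
\begin{equation}\label{res1}
T_{sum}^{[q]}=F_{sum}^{[q]}(\Y)+o_P(1),\qquad 1\le q\le Q.
\end{equation}
If also $\X\tod\eta$ for some random array $\eta$, and $\zeta=A\eta$, then
\begin{equation}\label{res2}
T=F(\Y)+o_P(1),\qquad \Y\tod\zeta,\qquad T\tod F(\zeta).
\end{equation}
\end{theorem}

\begin{remark}
If all $f_{sum}^{[q]}$ and $f_{lb}^{[q]}$ are bounded, then the vectors $\xi_t^{[q]}$ are uniformly bounded and \eqref{M} holds under every alternative. In this case \eqref{res1} and \eqref{res2} are all the assertions of \cite[Theorem 2]{Sav}, and $Q=1$, $J=0$ gives \cite[Theorem 1]{Sav}. Condition \eqref{M} also admits the function and the alternatives of Example~\ref{ex}.
\end{remark}

To state the result under $H_0$, let $V_i^*$ and $\X_k^*$ be the concatenations of $V_i^{[q]}$ and of $\X_k^{[q]}$ over $q$. Thus $\X=(\X_1^*,\ldots,\X_N^*)$. The matrix
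\begin{equation}\label{Phi}
\Phi^*=\operatorname{cov}_{H_0}(V_0^*,V_0^*)+\sum_{1\le i\le\frac{s-1}h}\big(\operatorname{cov}_{H_0}(V_0^*,V_i^*)+\operatorname{cov}_{H_0}(V_i^*,V_0^*)\big)
\end{equation}
is the same for all $n\ge2s$.

\begin{corollary}[{\cite[Corollary 2]{Sav}}]\label{cor}
Under $H_0$ and \eqref{Nsh}, with no boundedness assumption, \eqref{res1} and \eqref{res2} hold for $\eta=(\eta_1^*,\ldots,\eta_N^*)$, where the $\eta_k^*$ are independent with the law $\mathcal N\big(0,\frac1{Nh}\Phi^*\big)$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem \ref{th}}

Let $n$ be large. We omit $[q]$ in formulas that hold for each triple. Write $U\approx U'$ if $\E|U-U'|=O(n^{-1/2})$; by Markov's inequality this implies $U=U'+o_P(1)$. For real $x\in[0,n]$ put
$$S(x)=\frac1{\sqrt n}\sum_{1\le t\le x}\xi_t,$$
and let $S_j(x)$ be its $j$-th coordinate. By the triangle inequality,
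\begin{equation}\label{lip}
\E|S(x)-S(x')|\le \frac{M(|x-x'|+1)}{\sqrt n}.
\end{equation}
In particular, $S(x)\approx S(x')$ whenever $x-x'$ stays bounded.

\medskip
\noindent\emph{The block sums.} Since $V_i/\sqrt n=S(hi+h)-S(hi)$, the sum \eqref{X} telescopes:
\begin{equation}\label{XS}
\X_k=S\Big(h\Big\lfloor\frac{Lk-s}h\Big\rfloor+h\Big)-S\Big(h\Big\lceil\frac{L(k-1)}h\Big\rceil\Big)
\approx S\Big(\frac{kn}N\Big)-S\Big(\frac{(k-1)n}N\Big),
\end{equation}
where each argument has been moved by at most $N+s$. Summing \eqref{XS} over consecutive $k$ gives
\begin{equation}\label{YS}
\Y_k\approx S\Big(\frac{kn}{N_{lb}}\Big)-S\Big(\frac{(k-1)n}{N_{lb}}\Big),\qquad \sum_{k=1}^{N_{lb}}\Y_k\approx S(n).
\end{equation}

\noindent\emph{The statistics.} In terms of $S$, Definition~\ref{def1} reads
$$
T_{sum}=\sqrt{\frac n{n-m_{sum}+1}}\,S_{K_{sb}+2}(n),\qquad
T_{lb}=\frac n{L_{lb}}\sum_{k=1}^{N_{lb}}D_k^2,\qquad
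T_{sb}=\frac n{N_{sb}}\sum_{j=0}^{K_{sb}}S_j(n)^2,
$$
where, by \eqref{lip} and \eqref{YS},
\begin{equation}\label{D}
D_k:=S_{K_{sb}+1}(L_{lb}k-m_{lb}+1)-S_{K_{sb}+1}(L_{lb}(k-1))\approx\Y_k(K_{sb}+1).
\end{equation}
The square root equals $1+O(1/n)$, and $\E|S(n)|\le M\sqrt n$. Hence $T_{sum}\approx S_{K_{sb}+2}(n)$, and \eqref{YS} yields \eqref{res1}.

\medskip
\noindent\emph{The limit.} Suppose that $\X\tod\eta$. By the continuous mapping theorem $\Y=A\X\tod\zeta$, so $\Y=O_P(1)$. By \eqref{D}, \eqref{YS} and \eqref{res1} respectively, each of $T_{lb}$, $T_{sb}$ and $T_{quad}^{[r]}$ is a sum of a fixed number of terms $c_n(u+\delta)^2$, where $\delta=o_P(1)$, $c_n\to c$, and $cu^2$ is the matching term of $F(\Y)$. The coefficients are $n/L_{lb}\to N_{lb}$, $n/N_{sb}\to L_{sb}$ and $1$, in the same order. Each $u$ is a fixed linear form in $\Y$, so $u=O_P(1)$ and
$$c_n(u+\delta)^2-cu^2=(c_n-c)u^2+c_n\delta(2u+\delta)=o_P(1).$$
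Therefore $T=F(\Y)+o_P(1)$. As $F$ is continuous, $F(\Y)\tod F(\zeta)$, and adding $o_P(1)$ does not change a limit in distribution. This completes the proof. \qed

\begin{remark}
The right-hand side of \eqref{XS} contains neither $s$ nor $h$. So, under \eqref{M}, neither the validity of the condition $\X\tod\eta$ nor the law of $\eta$ depends on the choice of $s$ and $h$ in \eqref{Nsh}. The condition says that the increments of the partial sums over $N$ equal parts of the sample converge jointly in distribution.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}

We check the two hypotheses of Theorem~\ref{th}. Under $H_0$ the coordinates of the vectors $\xi_t^{[q]}$, over all $n$, $t$ and $q$, have only finitely many distinct laws, and each of them has mean zero and finite variance. This gives \eqref{M}.

The convergence of $\X$ is obtained as in \cite[Examples 7 and 8]{Sav}. We use the central limit theorem for $m$-dependent sequences \cite{HR, Diananda}, extended to vectors by the Cram\'er--Wold device. It states that if $U_0,U_1,\ldots$ is a strictly stationary $m$-dependent sequence of centered random vectors with finite second moments, then, as $p\to\infty$,
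$$\frac{U_0+\ldots+U_{p-1}}{\sqrt p}\tod\mathcal N\Big(0,\ \operatorname{cov}(U_0,U_0)+\sum_{i=1}^m\big(\operatorname{cov}(U_0,U_i)+\operatorname{cov}(U_i,U_0)\big)\Big).$$

By \eqref{Nsh}, the vectors $V_i^*$ with $hi+s\le n$ are the values of one fixed function at $(\varepsilon_{hi+1},\ldots,\varepsilon_{hi+s})$. They therefore form a segment of such a sequence, with $m=\lfloor(s-1)/h\rfloor$ and limit covariance \eqref{Phi}. The sum \eqref{X} has $\frac n{Nh}+O(1)$ terms, so $\X_k^*\tod\mathcal N\big(0,\frac1{Nh}\Phi^*\big)$. Finally, $\X_k^*$ depends only on those $\varepsilon_t$ with $L(k-1)<t\le Lk$. Hence $\X_1^*,\ldots,\X_N^*$ are independent, and $\X\tod\eta$. \qed

\end{document}
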